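# A Sharp, Dimension-Free Discrepancy Principle for the Randomized Misfit Approach to Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized misfit approach replaces the data misfit of an inverse problem by $n$ random combinations of its entries. Le, Myers, Bui-Thanh and Nguyen stated that Morozov's discrepancy principle transfers from the reduced problem to the original one, with tolerance $\varepsilon$ and failure probability $e^{-\beta}$, once $n$ is of order $\beta/\varepsilon^2$. This statement is shown to fail even for linear problems, and a replacement is proved with the same order of $n$. One further random combination defines a probe cost. If the reduced solution costs less than the probe minimum at level $\chi$, then its true misfit exceeds its reduced misfit by a factor of at most $(1+\chi)/(1-\varepsilon)$. The result holds for every forward map, every regularizer bounded below and every subgaussian projection. No convexity, smoothness or dimension bound is assumed. For Gaussian projections the factor $1+\chi$, the strength of the probe and the order of $n$ are optimal. The proof rests on a form of Gordon's inequality that has the projection on both sides. A sharp a priori bound in terms of a nonlinear effective dimension is also given.

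*Keywords:* random projections, nonlinear inverse problems, discrepancy principle, Gaussian comparison inequalities, effective dimension.

## 1. Introduction

Inverse problems governed by partial differential equations often come with a large number $N$ of observations. Informative data raise the numerical rank of the misfit Hessian, and with it the number of PDE solves needed by a Newton-type method. The randomized misfit approach (RMA) of Le, Myers, Bui-Thanh and Nguyen [1] limits this growth by projecting the misfit vector to a dimension $n\ll N$.

A solution of the reduced problem is useful only if it also explains the original data. Morozov's discrepancy principle [2] asks that its squared misfit, in units of the noise variance, equal $\tau N$ with $\tau\approx1$. Let $\tau'N$ be the corresponding reduced quantity. The main result of [1], Theorem 2 there, states that if $n\ge\beta/(c\varepsilon^2)$, then with probability at least $1-e^{-\beta}$ a reduced solution with $\tau'\approx1$ satisfies

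$$\frac{\tau'}{1+\varepsilon}\le\tau\le\frac{\tau'}{1-\varepsilon}.\tag{1}$$

The forward map may be nonlinear, and $n$ depends on neither the data dimension nor the parameter dimension.

The argument in [1] applies a Johnson–Lindenstrauss bound for a fixed vector to the misfit of the reduced solution. That misfit depends on the projection, and the optimizer favors misfits that the projection happens to shorten. Section 4.1 gives a linear problem with a Gaussian prior in which $n\to\infty$ and $\tau'\to1$, while $\tau$ tends to any prescribed number greater than one. Some further condition is therefore necessary.

We give a condition that can be read from the reduced problem and one extra random combination. It retains both the generality and the reduced dimension sought in [1]. The idea is that an optimizer which has profited from the projection can profit again from a fresh random tilt of the misfit. The first gain is bounded by the second, with a constant that we determine exactly for Gaussian projections.

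### 1.1 State of the art and contributions

Existing *a priori* guarantees need a bound on the complexity of the problem. Wittmer, Krishnanunni, Nguyen and Bui-Thanh [3] treat randomized nonlinear inverse problems under Lipschitz well-posedness, with constants that depend on the dimension. For convex least squares the reduced dimension can be tied to a Gaussian width [4], and for ridge regression to the effective dimension [5]. Arbitrary sets are covered by Gordon's inequality [6], by the matrix deviation inequality [7], and by the sharp optimistic rates of Zhou, Koehler, Sutherland and Srebro [8]. These bounds involve Gaussian widths defined by the unreduced problem.

Sharp *a posteriori* relations between $\tau$ and $\tau'$ descend from generalized cross-validation [9]. Quantitative versions are known for ridge regression [10, 11]. The closest result is due to Bellec [12]. It gives a two-sided estimate for Gaussian designs and convex penalties, with dimension at most proportional to $n$ and under curvature or sparsity conditions. For nonconvex costs there are exact asymptotics for particular models under stability conditions [13, 14], and bounds in expectation through an effective dimension at the fitted parameter [15].

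Measuring overfitting by a random perturbation and a refit is an established idea. It underlies generalized degrees of freedom [16], local and offset Rademacher complexities [17, 18], and wild refitting [19, 20]. Our probe belongs to this family. To our knowledge, none of these works gives the optimal factor between $\tau$ and $\tau'$ for arbitrary nonconvex problems.

The main contribution is Theorem 1. For $n$ of order $\beta/\varepsilon^2$, with probability at least $1-4e^{-\beta}$, a reduced solution that passes the probe test at level $\chi$ satisfies

$$\frac{\tau'}{(1+\varepsilon)^2}\le\tau\le\frac{(1+\chi)^2}{(1-\varepsilon)^2}\,\tau'.$$

No property of the forward map enters the theorem or its constants. For Gaussian projections the factor $1+\chi$ cannot be lowered, and in linear problems it recovers the leave-one-out factor as the probe becomes weak. There are two new ingredients. Proposition 1 compares a Gaussian projection with a tilted copy of itself. A quantile argument then handles all cost levels and misfit sizes without a union bound.

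Theorem 2 is an a priori complement. It gives (1), and shows that the test is passed, when $n$ also exceeds a multiple of $D/\varepsilon$ for a nonlinear effective dimension $D$. Its uniform estimate is of the type proved in [7, 8]. We add the optimal resulting ratio, which is $(n-D)/(n+D)$ for Gaussian projections.

Section 2 sets up the reduced problem and the test. Section 3 proves the theorems and discusses cost. Section 4 solves three model problems, which give the counterexample to (1) and the optimality statements.

## 2. The randomized misfit approach and a probe for its solutions

The data are $d=F(u^\dagger)+\eta\in\mathbb R^N$ with $\eta\sim\mathcal N(0,\sigma^2I)$. They are held fixed throughout Section 3. Put $\widehat d=d/\sigma$ and $\widehat F=F/\sigma$, and define the misfit vector

$$v(u)=\widehat d-\widehat F(u),\qquad u\in U.$$

Here $U$ is any nonempty set and $F:U\to\mathbb R^N$ is any map. The regularizer $R:U\to\mathbb R$ is any function bounded below. The Gaussian prior of [1] corresponds to $R(u)=\frac12(u-u_0)^\top\mathcal C^{-1}(u-u_0)$.

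Let $r_1,\dots,r_n$ be i.i.d. vectors with $\mathbb E\,r_jr_j^\top=I$ and $\|r_j^\top x\|_{\psi_2}\le K$ for all unit vectors $x$. This includes the Gaussian, Rademacher, uniform and sparse distributions used in [1]. With $S=n^{-1/2}[r_1,\dots,r_n]^\top$, the RMA cost is

$$J_n(u)=\tfrac12\|Sv(u)\|^2+R(u).$$

An *RMA solution* $u_n^\star$ is a global minimizer of $J_n$. The true and reduced discrepancies are

$$\tau(u)=\|v(u)\|^2/N,\qquad\tau'(u)=\|Sv(u)\|^2/N.$$

Fix a probe size $s>0$, for instance $s=1$. Let $L\ge1$ be the constant in (C) below, which depends only on $K$. Set

$$(\mu,\kappa)=\begin{cases}\big(1,\ \sqrt{s^2+2s}\,\big)&\text{if the }r_j\text{ are standard Gaussian},\\ \big(L,\ L(1+s)\big)&\text{otherwise.}\end{cases}$$

Draw one vector $g\sim\mathcal N(0,I_N)$ independently of $S$, and write $\omega(u)=g^\top v(u)/\sqrt n$.

**Definition 1 (Probe test).** For $0\le\chi<1/s$, the *probe cost* and its infimum are

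$$Q(u)=\frac12\left(\frac{\|Sv(u)\|-\kappa\,\omega(u)}{1-s\chi}\right)_+^2+R(u),\qquad Q^\star=\inf_UQ,$$

where $y_+=\max(y,0)$. A parameter $u$ *passes the test at level $\chi$* if $J_n(u)<Q^\star$.

The test sees the misfit only through $n+1$ linear combinations. The Gaussian value of $\kappa$ has a simple motivation. The projection and the tilt are independent perturbations of relative sizes $1$ and $\kappa$, so their combined size is $\sqrt{1+\kappa^2}=1+s$. A gain of $\chi\|Sv\|$ from the projection should then allow a further gain of $s\chi\|Sv\|$ from the tilt. Lemma 1 makes this precise.

## 3. An analysis of the reduced discrepancy

Three published results are used.

**(A) Gaussian concentration** [21]. Let $f$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}f\le\Lambda^2$. For $\beta>0$, each of the events $f>\mathbb Ef+\Lambda\sqrt{2\beta}$ and $f<\mathbb Ef-\Lambda\sqrt{2\beta}$ has probability at most $e^{-\beta}$.

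**(B) Gordon's comparison theorem** [6]. Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian arrays. Suppose that $\mathbb EY_{ij}Y_{kl}-\mathbb EX_{ij}X_{kl}$ is always nonnegative and vanishes when $i=k$. Then, for all constants $\psi_i$,

$$\mathbb E\min_i\max_j(X_{ij}-\psi_i)\le\mathbb E\min_i\max_j(Y_{ij}-\psi_i).$$

**(C) Matrix deviation** [7, Theorem 1.4]. There is $L\ge1$, an absolute multiple of $K^2$, such that for every bounded $W\subset\mathbb R^N$ and $\beta\ge1$, with probability at least $1-e^{-\beta}$,

$$\sup_{z\in W}\big|\|Sz\|-\|z\|\big|\le\frac{L}{4\sqrt n}\Big(w(W)+\sqrt\beta\,\sup_{z\in W}\|z\|\Big),\qquad w(W)=\mathbb E\sup_{z\in W}g^\top z.$$

From now on $0<\varepsilon<1$ and $\beta\ge1$. By (A) in the Gaussian case and (C) otherwise, a fixed unit vector $x$ satisfies

$$\mathbb P\Big[\|Sx\|\le1+\mu\sqrt{2\beta/n}\,\Big]\ge1-e^{-\beta}.\tag{2}$$

### 3.1 Validity of a solution that passes the test

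We begin with the comparison inequality. The case $t=0$ is Gordon's classical lower bound. For $t>0$ the matrix remains on the left side, which is what makes that side observable from the reduced problem.

**Proposition 1.** *Let $G\in\mathbb R^{n\times N}$ and $g\in\mathbb R^N$ be independent and standard Gaussian. Let $T$ be a nonempty set of pairs $(x,\psi)$, where $\|x\|=1$ and the real numbers $\psi$ are bounded above. For every $t\in[0,1]$,*

$$\mathbb E\inf_T\Big[t\|Gx\|-\sqrt{1-t^2}\,g^\top x-\psi\Big]+(1-t)\sqrt n\ \le\ \mathbb E\inf_T\big[\|Gx\|-\psi\big]+1.\tag{3}$$

*Proof.* By passing to a countable dense subset and using dominated convergence, we may take $T$ finite. Let $\widetilde G\in\mathbb R^{(n+1)\times N}$, $h\in\mathbb R^{n+1}$, $g_2\in\mathbb R^N$ and $\gamma\in\mathbb R$ be independent and standard Gaussian. For unit vectors $y\in\mathbb R^{n+1}$ put

$$X_{x,y}=\sqrt t\,y^\top\widetilde Gx+\sqrt{1-t}\,(h^\top y+g_2^\top x),\qquad Y_{x,y}=y^\top\widetilde Gx+\sqrt{1-t}\,\gamma.$$

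The process $X$ interpolates between the two processes usually compared by Gordon's theorem. We have

$$\mathbb EY_{x,y}Y_{x',y'}-\mathbb EX_{x,y}X_{x',y'}=(1-t)(1-x^\top x')(1-y^\top y'),$$

which is nonnegative and vanishes when $x=x'$. Applying (B) on finer and finer finite nets of vectors $y$ gives

$$\mathbb E\min_T\Big[\big\|\sqrt t\,\widetilde Gx+\sqrt{1-t}\,h\big\|+\sqrt{1-t}\,g_2^\top x-\psi\Big]\le\mathbb E\min_T\big[\|\widetilde Gx\|-\psi\big].\tag{4}$$

On the right, insert the pair that is optimal for the first $n$ rows of $\widetilde G$. The last row is independent of this pair and adds at most $\sqrt{2/\pi}<1$ in expectation. So the right side of (4) is at most the right side of (3).

On the left, condition on $h$ and rotate $\mathbb R^{n+1}$ so that $h=\|h\|e_{n+1}$. The rotated matrix is standard Gaussian and independent of $(h,g_2)$. Call its first $n$ rows $G$ and its last row $g_1^\top$. The Cauchy–Schwarz inequality with the unit vector $(\sqrt t,\sqrt{1-t})$ gives

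$$\Big(t\|Gx\|^2+\big(\sqrt t\,g_1^\top x+\sqrt{1-t}\,\|h\|\big)^2\Big)^{1/2}\ge t\|Gx\|+\sqrt{t(1-t)}\,g_1^\top x+(1-t)\|h\|.$$

The vector $\sqrt{t(1-t)}\,g_1+\sqrt{1-t}\,g_2$ is independent of $G$ and has the law of $-\sqrt{1-t^2}\,g$. Finally, $(\mathbb E\|h\|)^2\ge(n+1)-1$ by (A). So the left side of (4) is at least the left side of (3). ∎

The next lemma says that a shortening by $1-b$, even one that occurs rarely, becomes a shortening by nearly $(1+s)(1-b)$ with high probability once the tilt is added.

**Lemma 1.** *Suppose that*

$$n\ge16\mu^2\Big(1+\frac1s\Big)^2\frac{\beta}{\varepsilon^2}.\tag{5}$$

*Let $T$ be a deterministic set of pairs $(x,b)$ with $\|x\|=1$ and $0\le b\le1-\varepsilon$. Put $M_0=\inf_T(\|Sx\|-b)$. If $\mathbb P[M_0\le0]>e^{-\beta}$, then with probability at least $1-2e^{-\beta}$ some $(x,b)\in T$ satisfies*

$$\|Sx\|-\kappa\,g^\top x/\sqrt n<b-s(1-b)+s\varepsilon.\tag{6}$$

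*Proof.* First let $S=G/\sqrt n$ be Gaussian. Since $M_0$ is $n^{-1/2}$-Lipschitz in $G$, the hypothesis and (A) force $\mathbb EM_0\le\sqrt{2\beta/n}$. Put

$$M_s=\inf_T\big[\|Sx\|-\kappa\,g^\top x/\sqrt n-b+s(1-b)\big].$$

Apply (3) with $t=1/(1+s)$ and $\psi=\sqrt n\,b$, and divide by $t\sqrt n$. Because $\sqrt{1-t^2}/t=\kappa$ and $(1-t)/t=s$, we obtain

$$\mathbb EM_s\le(1+s)\big(\mathbb EM_0+n^{-1/2}\big).$$

The function $M_s$ is Lipschitz in $(G,g)$ with constant $\sqrt{(1+\kappa^2)/n}=(1+s)/\sqrt n$. Hence, with probability at least $1-e^{-\beta}$,

$$M_s\le(1+s)\frac{2\sqrt{2\beta}+1}{\sqrt n}<4(1+s)\sqrt{\beta/n}\le s\varepsilon.$$

This gives (6).

For a general projection, let $W=\{x/(1-b):(x,b)\in T\}$, whose elements have norm at most $1/\varepsilon$. On the event $M_0\le0$ we have $\sup_W(\|z\|-\|Sz\|)\ge1$. This event has probability greater than $e^{-\beta}$, so (C) forces

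$$w(W)\ge4\sqrt n/L-\sqrt\beta/\varepsilon.$$

By (A) and (5), with probability at least $1-e^{-\beta}$,

$$\sup_Wg^\top z\ge4\sqrt n/L-(1+\sqrt2)\sqrt\beta/\varepsilon>\sqrt n/L.$$

On this event, choose the first pair in a fixed countable dense subset of $T$ for which $g^\top x/\sqrt n>(1-b)/L$. The pair depends only on $g$. By (2) and (5), it satisfies $\|Sx\|\le1+s\varepsilon$ with conditional probability at least $1-e^{-\beta}$. The left side of (6) is then less than $1+s\varepsilon-(1+s)(1-b)$, which equals the right side. ∎

The lower inequality in (1) needs no test. It follows by comparison with a reweighted deterministic cost,

$$J^\varepsilon(u)=\tfrac12(1+\varepsilon)^2\|v(u)\|^2+R(u),\qquad m_\varepsilon=\inf_UJ^\varepsilon.$$

**Lemma 2.** *If $n>2\mu^2\beta/\varepsilon^2$, then $\inf J_n\le m_\varepsilon$ with probability at least $1-e^{-\beta}$. On this event every RMA solution has $\tau'\le(1+\varepsilon)^2\tau$. If $J^\varepsilon$ has a minimizer with nonzero misfit, the same probability bound holds for $\inf J_n<m_\varepsilon$.*

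*Proof.* Take $u_k$ with $J^\varepsilon(u_k)\downarrow m_\varepsilon$. By (2), each of the decreasing events $\{\inf J_n\le J^\varepsilon(u_k)\}$ has probability at least $1-e^{-\beta}$, and so does their intersection. On it,

$$J_n(u_n^\star)\le m_\varepsilon\le J^\varepsilon(u_n^\star),$$

and the regularizer cancels. For the last claim, apply (2) at the minimizer. ∎

We can now prove the main result.

**Theorem 1 (Dimension-free discrepancy principle).** *Let $U$ and $F$ be arbitrary and let $R$ be bounded below. Fix $s>0$ and $0\le\chi<1/s$, and let $n$ satisfy (5). With probability at least $1-4e^{-\beta}$, both of the following hold.*

*(i) Every $u\in U$ that passes the test at level $\chi$ satisfies*

$$\tau(u)\le\frac{(1+\chi)^2}{(1-\varepsilon)^2}\,\tau'(u).\tag{7}$$

*(ii) Every RMA solution satisfies $\tau(u_n^\star)\ge\tau'(u_n^\star)/(1+\varepsilon)^2$.*

*Proof.* Part (ii) is Lemma 2. For (i), let $\theta=(1-\varepsilon)/(1+\chi)$. Call $u$ *bad* if it violates (7), that is, if $\|Sv(u)\|<\theta\|v(u)\|$. Put

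$$Z=\inf\{J_n(u):u\text{ is bad}\},\qquad\inf\emptyset=+\infty.$$

For real $j$, the sets $\{Z<j\}$ and $\{Q^\star<j\}$ are open in $(S,g)$, so $Z$ and $Q^\star$ are measurable. It suffices to show that $Q^\star\le Z$ with probability at least $1-3e^{-\beta}$.

We first claim that for every real $j$,

$$\mathbb P[Z<j]>e^{-\beta}\quad\Longrightarrow\quad\mathbb P[Q^\star>j]\le2e^{-\beta}.\tag{8}$$

Let $T_j$ consist of the pairs

$$x=\frac{v(u)}{\|v(u)\|},\qquad b=\min\left\{\theta,\ \frac{\sqrt{2(j-R(u))}}{\|v(u)\|}\right\},$$

taken over all $u$ with $v(u)\ne0$ and $R(u)\le j$. This set is deterministic. If $Z<j$, some bad $u$ has $J_n(u)<j$, and its pair satisfies $\|Sx\|<b$. Under the hypothesis of (8), Lemma 1 therefore applies to $T_j$.

Since $1-\varepsilon\ge(1+\chi)b$, with probability at least $1-2e^{-\beta}$ some pair satisfies

$$\|Sx\|-\kappa\,g^\top x/\sqrt n<(1+s)b-s(1-\varepsilon)\le(1-s\chi)b.$$

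For the parameter $u$ that produced this pair,

$$Q(u)\le\tfrac12b^2\|v(u)\|^2+R(u)\le j.$$

This proves (8).

Now let

$$j_0=\inf\{j:\mathbb P[Z<j]>e^{-\beta}\}\in[\inf R,+\infty].$$

Letting $j\uparrow j_0$ gives $\mathbb P[Z<j_0]\le e^{-\beta}$. If $j_0$ is finite, letting $j\downarrow j_0$ in (8) gives $\mathbb P[Q^\star>j_0]\le2e^{-\beta}$. If $j_0=+\infty$, that bound is trivial. Thus $Q^\star\le j_0\le Z$ outside an event of probability at most $3e^{-\beta}$. ∎

To obtain exactly the interval (1) with a tolerance $\varepsilon_0<1$, take $s=1$ and $\chi=\varepsilon=\varepsilon_0/4$. Condition (5) then asks for a constant multiple of $\beta/\varepsilon_0^2$ combinations. Larger levels $\chi$ cover problems for which (1) is false. Part (i) also applies to inexact solutions, since it does not require $u$ to be a minimizer.

**Remark 1.** The level may be chosen after $S$ and $g$ are drawn. Use the grid $1+\chi_k=(1+\varepsilon)^k$, $k\ge0$, which has at most $1+\ln(1+1/s)/\ln(1+\varepsilon)$ admissible points, and add the logarithm of this number to $\beta$.

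**Remark 2.** The same proof covers the residual method, in which $R$ is minimized under a bound $\rho$ on the reduced misfit. With probability at least $1-3e^{-\beta}$, inequality (7) holds for every $u$ with $\|Sv(u)\|<\rho$ and

$$R(u)<\inf\{R(u'):\|Sv(u')\|-\kappa\omega(u')<(1-s\chi)\rho\}.$$

To see this, let $Z$ be the infimum of $R$ over bad $u$ with $\|Sv(u)\|<\rho$, and take $b=\min\{\theta,\rho/\|v(u)\|\}$ in $T_j$.

### 3.2 Further theoretical results

We next give conditions under which the test is passed, and under which (1) holds without running it. Write $\Gamma(u)=\sqrt{2(J^\varepsilon(u)-m_\varepsilon)}$.

**Definition 2.** The problem has *complexity* $(D,\ell)$ at tolerance $\varepsilon$, where $D,\ell\ge0$, if with probability at least $1/4$,

$$g^\top v(u)\le\sqrt D\,\Gamma(u)+\ell\,\|v(u)\|\qquad\text{for all }u\in U.$$

The choice $D=0$ corresponds to a uniform embedding of all misfit directions. A positive $D$ discounts parameters whose cost is far from optimal.

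For example, let $U$ be a convex subset of a Euclidean space and let $\widehat F$ be continuously differentiable. Suppose that $\Gamma(u)^2\ge(u-u_\varepsilon)^\top H(u-u_\varepsilon)$ for some $u_\varepsilon\in U$ and some positive definite $H$. Integration along segments gives

$$g^\top v(u)\le g^\top v(u_\varepsilon)+\Xi\,\Gamma(u),\qquad\Xi=\sup_{u\in U}\|H^{-1/2}\widehat F'(u)^\top g\|.$$

The event $\Xi^2\le2\mathbb E\Xi^2$ has probability at least $1/2$ and is invariant under $g\mapsto-g$. So the problem has complexity $(2\mathbb E\Xi^2,0)$ whenever this expectation is finite.

For linear $F$ and a Gaussian prior, take $H=(1+\varepsilon)^2\widehat F^\top\widehat F+\mathcal C^{-1}$. This gives complexity $(2d_{\rm eff},0)$, where

$$d_{\rm eff}=\operatorname{tr}\widehat F(\widehat F^\top\widehat F+\mathcal C^{-1})^{-1}\widehat F^\top$$

is the usual effective dimension.

We shall use the two-term form of Aczél's inequality. For $p>q\ge0$ and $y,z\ge0$,

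$$(py-qz)_+^2\ge(p^2-q^2)(y^2-z^2)_+.\tag{9}$$

It is trivial if $y\le z$. Otherwise the left side exceeds the right by $(qy-pz)^2$.

**Theorem 2.** *Suppose that the problem has complexity $(D,\ell)$ at tolerance $\varepsilon$, and that $n\ge\mu^2(\ell+5\sqrt\beta)^2/\varepsilon^2$. Put $a=\mu\sqrt{D/n}$. With probability at least $1-3e^{-\beta}$, the following hold for every RMA solution.*

*(i) Its discrepancies satisfy*

$$\left(\frac{n-\mu^2D}{n+\mu^2D}-3\varepsilon\right)\sqrt\tau\ \le\ \sqrt{\tau'}\ \le\ (1+\varepsilon)\sqrt\tau.$$

*(ii) It passes the test at level $\chi$, provided that $J^\varepsilon$ has a minimizer with nonzero misfit and that*

$$p=\frac{1-(1+\kappa)\varepsilon}{1+\varepsilon},\qquad q=(1+\kappa)a$$

*satisfy $p>0$ and $p^2-q^2\ge(1-s\chi)^2$.*

*Proof.* We first show that, with probability at least $1-2e^{-\beta}$, all $u$ satisfy

$$\omega(u)\le a\Gamma(u)+\varepsilon\|v(u)\|,\qquad\|Sv(u)\|\ge(1-\varepsilon)\|v(u)\|-a\Gamma(u).\tag{10}$$

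Parameters with $v(u)=0$ may be ignored. The function

$$f(g)=\sup_u\frac{g^\top v(u)-\sqrt D\,\Gamma(u)}{\|v(u)\|}$$

is $1$-Lipschitz, and $\mathbb P[f\le\ell]\ge1/4>e^{-2}$. By (A), $\mathbb Ef\le\ell+2$. Hence $f\le\ell+2+\sqrt{2\beta}\le\varepsilon\sqrt n$ with probability at least $1-e^{-\beta}$, which gives the first inequality in (10).

For Gaussian $S$, apply (3) with $t=0$, $x=v/\|v\|$ and $\psi=-\sqrt D\,\Gamma/\|v\|$, and then apply (A). With probability at least $1-e^{-\beta}$,

$$\inf_u\frac{\|Gv(u)\|+\sqrt D\,\Gamma(u)}{\|v(u)\|}\ge\sqrt n-\ell-3-\sqrt{2\beta}\ge(1-\varepsilon)\sqrt n.$$

For general $S$, consider

$$W=\left\{\frac{v(u)}{\sqrt D\,\Gamma(u)+(\ell+\sqrt\beta)\|v(u)\|}:v(u)\ne0\right\}.$$

Its elements have norm at most $\beta^{-1/2}\le1$, and $\mathbb P[\sup_Wg^\top z\le1]\ge1/4$. Thus $w(W)\le3$ by (A), and the right side of (C) is at most $L/\sqrt n$. In both cases the second inequality in (10) follows.

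Now work on the intersection of (10) with the event of Lemma 2, which gives the upper bound in (i). Take an RMA solution with $v\ne0$, and put $\theta=\|Sv\|/\|v\|$ and $\xi=1+\varepsilon-\theta\ge0$. From $J_n(u_n^\star)\le m_\varepsilon$ we get

$$\Gamma^2/\|v\|^2\le(1+\varepsilon)^2-\theta^2=\xi(1+\varepsilon+\theta).$$

By (10),

$$\xi(\xi-4\varepsilon)\le(\xi-2\varepsilon)_+^2\le a^2\xi(1+\varepsilon+\theta).$$

Therefore $\xi-4\varepsilon\le a^2(1+\varepsilon+\theta)$, and this also holds if $\xi=0$. Rearranging gives

$$\theta\ge\frac{1-a^2-\varepsilon(3+a^2)}{1+a^2}\ge\frac{1-a^2}{1+a^2}-3\varepsilon,$$

which proves (i).

For (ii), let $u$ be arbitrary and put $y=(1+\varepsilon)\|v(u)\|$. By (10), $\|Sv(u)\|-\kappa\omega(u)\ge py-q\Gamma(u)$. Also $y^2-\Gamma(u)^2=2(m_\varepsilon-R(u))$. Inequality (9) now gives

$$Q(u)\ge(m_\varepsilon-R(u))_++R(u)\ge m_\varepsilon.$$

By the strict form of Lemma 2, $J_n(u_n^\star)<m_\varepsilon\le Q^\star$. ∎

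For linear problems, a passing level can be read from a single quadratic form.

**Proposition 2.** *Let $F$ be linear on a Euclidean space, let the prior be Gaussian, and suppose that $Sv(u_n^\star)\ne0$. Put*

$$\chi_0=\frac1n\,g^\top\widehat F\big(\widehat F^\top S^\top S\widehat F+\mathcal C^{-1}\big)^{-1}\widehat F^\top g,\qquad\zeta=\frac{|\omega(u_n^\star)|}{\|Sv(u_n^\star)\|}.$$

*Let $p=1-\kappa\zeta$ and $q=\kappa(\zeta+\sqrt{\chi_0})$. If $p>0$ and $p^2-q^2>(1-s\chi)^2$, then $u_n^\star$ passes the test at level $\chi$.*

*Proof.* Write $J_n^\star=J_n(u_n^\star)$, $y=\|Sv(u)\|$ and $z=\sqrt{2(J_n(u)-J_n^\star)}$. Then $z$ is the norm of $u-u_n^\star$ induced by the Hessian of $J_n$. Consequently

$$\|Sv(u_n^\star)\|\le y+z,\qquad|\omega(u)-\omega(u_n^\star)|\le\sqrt{\chi_0}\,z.$$

It follows that $y-\kappa\omega(u)\ge py-qz$. Moreover $y^2-z^2=2(J_n^\star-R(u))$.

If $R(u)<J_n^\star$, then (9) gives $Q(u)>J_n^\star$. If $R(u)>J_n^\star$, the same conclusion is immediate. If $R(u)=J_n^\star$, then $y=z>0$ and $py-qz>0$, so again $Q(u)>J_n^\star$. Since $Q$ is continuous and coercive, it attains its infimum, and $Q^\star>J_n^\star$. ∎

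Given $S$, the variable $\zeta$ is the absolute value of a centered normal variable with variance $\tau/(n\tau')$. For Gaussian projections and $\zeta=0$, the condition of Proposition 2 reads

$$\chi_0<\frac{2\chi-s\chi^2}{2+s},\tag{11}$$

which becomes $\chi_0<\chi$ as $s\to0$. The number $1+\chi_0$ is the factor by which the residual in the row $g^\top/\sqrt n$ would shrink if that row were added to the fit. In this sense Theorem 1 extends the leave-one-out correction, as an upper bound, to arbitrary nonlinear problems.

### 3.3 Data-scalability and cost

For fixed $s$, condition (5) involves only $K$, $\beta$ and $\varepsilon$. Evaluating $Q$ uses the same forward solve as evaluating $J_n$, and the Gauss–Newton Hessian of its misfit term has rank at most $n+1$.

By Theorem 2(i), for $\varepsilon<1/10$ the interval (1) holds with tolerance $10\varepsilon$, and without any test, once

$$n\ge\mu^2\max\left\{\frac D\varepsilon,\ \frac{(\ell+5\sqrt\beta)^2}{\varepsilon^2}\right\}.\tag{12}$$

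The effective dimension is thus divided by $\varepsilon$ only once. For $s=1$ and small $\varepsilon$, Theorem 2(ii) shows that the test is then passed at a level $\chi=O(\varepsilon)$, provided $J^\varepsilon$ has a minimizer with nonzero misfit.

The test needs a global lower bound on $Q$, which a local solver does not certify for a nonconvex problem. Also, when the full data are stored, $\tau$ can be evaluated directly by one forward solve. The purpose of Theorem 1 is to identify a property of the reduced problem that makes its own discrepancy reliable, as sought in [1].

## 4. Model problems

The following problems are solved analytically. Limits of random quantities are in probability as $n\to\infty$.

### 4.1 Failure of the unconditional principle

Fix $\alpha>0$ and let $N/n\to\infty$. Take $U=\mathbb R^N$, $F=I$, $\sigma=1$ and

$$R(u)=\tfrac\lambda2\|u\|^2,\qquad\lambda=\frac N{\alpha n},\qquad\|u^\dagger\|^2=\big((1+\alpha)^2-1\big)N.$$

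Let the entries of the $r_j$ be i.i.d. from any fixed centered subgaussian law of variance one. Then $\|d\|^2/N\to(1+\alpha)^2$ and $\|Sd\|/\|d\|\to1$. Applying (C) to the transposed matrix and the unit sphere of $\mathbb R^n$ gives $\|(n/N)SS^\top-I\|\to0$.

The normal equations give

$$Sv(u_n^\star)=\big(I+\alpha(n/N)SS^\top\big)^{-1}Sd.$$

Comparison with $u=0$ gives $\|u_n^\star\|^2\le\|Sd\|^2/\lambda$, so $\|u_n^\star\|/\|d\|\to0$. Hence

$$\tau'\to1,\qquad\tau\to(1+\alpha)^2.$$

For $\alpha=1$ and $\varepsilon=1/2$, the interval (1) fails with probability tending to one, although $\beta$ may be taken proportional to $n$. This disproves [1, Theorem 2] as stated.

Here $d_{\rm eff}/n=N/(n(1+\lambda))\to\alpha$. The term $D/\varepsilon$ in (12) is therefore necessary in order for each of these projections.

The matrix $(S^\top S+\lambda I)^{-1}$ lies between $\lambda^{-1}I$ and $\lambda^{-1}$ times the projector onto $\ker S$. So $\chi_0\to\alpha$, and also $\zeta\to0$. By Proposition 2 and (11), a Gaussian RMA solution passes the test at any level $\chi>\alpha$ with probability tending to one, if $s$ is small enough. Theorem 1 thus recovers the true factor $1+\alpha$ to any accuracy.

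### 4.2 Sharpness of Theorem 1

Let $S$ be Gaussian and let $U$ be the unit sphere of $\mathbb R^N$. Take $v(u)=u$ and $R=0$, and let $N/n\to\delta^2$ with $0<\delta<1$. The smallest singular value of $S$ tends to $1-\delta$ [22]. With $\alpha=\delta/(1-\delta)$, the RMA solution therefore has

$$\sqrt{\tau/\tau'}\to1+\alpha.$$

Allow any tilt strength $\kappa\ge0$. Condition on $g$ and apply (3) with $t=0$, $\psi=\kappa g^\top x$ and an independent copy $g'$ of $g$. This gives

$$\mathbb E\min_{\|x\|=1}\big[\|Gx\|-\kappa g^\top x\big]\ge\sqrt n-1-\mathbb E\|g'+\kappa g\|\ge\sqrt n-1-\sqrt{(1+\kappa^2)N}.$$

By (A), the solution passes the test with probability tending to one whenever $1-\delta\sqrt{1+\kappa^2}>(1-s\chi)(1-\delta)$, that is, whenever

$$\alpha\big(\sqrt{1+\kappa^2}-1\big)<s\chi.$$

For $\kappa=\sqrt{s^2+2s}$, this allows every $\alpha<\chi$. So for all $s>0$ and $0<\chi<1/s$, the factor $1+\chi$ in (7) cannot be lowered. Any smaller $\kappa$ allows some $\alpha>\chi$, and Theorem 1 would then be false for small $\varepsilon$.

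For the order of $n$, let $U$ be a single point with unit misfit $v$, and take $\chi=0$ and $\varepsilon\le1/2$. The test is passed when $g^\top v<0$, an event of probability $1/2$ independent of $S$. The event $\|Sv\|<1-\varepsilon$ has probability at least $ce^{-Cn\varepsilon^2}$ for absolute constants $c,C>0$. Indeed, it has probability at least $1/2$ if $Gv$ is instead drawn from $\mathcal N(0,(1-\varepsilon)^2I_n)$, and that law has relative entropy $O(n\varepsilon^2)$ with respect to $\mathcal N(0,I_n)$. For large $\beta$, a failure probability of $4e^{-\beta}$ therefore requires $n$ of order at least $\beta/\varepsilon^2$.

### 4.3 Sharpness of Theorem 2

Add to the sphere of Section 4.2 one further parameter $u_\circ$ with unit misfit and $R(u_\circ)=0$. Set $R=\varrho/2$ on the sphere, where $0<\varrho<2\delta-\delta^2$. For every $\varepsilon$ we have $\Gamma(u_\circ)=0$ and $\Gamma=\sqrt\varrho$ on the sphere.

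By (A) and symmetry, the event $\{\|g\|\le\sqrt N+2,\ g^\top v(u_\circ)\le0\}$ has probability at least $1/4$. So the problem has complexity $(D,0)$ with $D=(\sqrt N+2)^2/\varrho$.

Since $(1-\delta)^2+\varrho<1$, the RMA solution lies on the sphere with probability tending to one. Hence $\sqrt{\tau'/\tau}\to1-\delta$. On the other hand,

$$\frac{n-D}{n+D}\to\frac{\varrho-\delta^2}{\varrho+\delta^2},$$

and this limit tends to $1-\delta$ as $\varrho\uparrow2\delta-\delta^2$. The ratio in Theorem 2(i) is thus optimal for Gaussian projections throughout the range $0<D/n<1$.

## 5. Conclusions and future work

Morozov's principle does not transfer unconditionally from a randomized misfit to the original one. It does transfer, with $O(\beta/\varepsilon^2)$ random combinations and for an arbitrary forward map, to every solution that passes the probe test. For Gaussian projections the loss at level $\chi$ is exactly $1+\chi$ in the worst case. When a nonlinear effective dimension is known, condition (12) replaces the test.

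For non-Gaussian projections, our tilt strength contains the constant of the matrix deviation inequality, and its optimal value remains open. We have also not determined the best dependence of (5) on $s$ as $s\to0$. An extension to the matrix-valued misfits of random source encoding would be useful, since there the full misfit is expensive to evaluate.
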